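# A Scaling Law for Adaptive Peer-Grading That Is Tight up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Massive Open Online Courses (MOOCs) often ask students to grade one another, and some students grade unreliably. Shah et al. proved that if each student grades $k$ submissions, then even a fully adaptive algorithm mis-grades a constant fraction of the class. Their theorem leaves open how small that fraction can be.

We determine the optimal fraction in their model up to a constant factor. For large classes it is $\Theta(e^{-\Lambda_k})$, where $\Lambda_k$ is explicit and grows quadratically in $k$. The linear part of $\Lambda_k$ can oscillate with $k$, because the grades of reliable students cannot be split among submissions. The lower bound covers all adaptive algorithms, and a polynomial-time algorithm attains it.

As a consequence, about $\sqrt{\log d}$ gradings per student are necessary and sufficient to bring the expected number of errors among $d$ students down to one. Non-adaptive algorithms need order $\log d$. A single round of regrading already achieves the leading term of $\Lambda_k$.

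## INTRODUCTION

We study how the accuracy of peer-grading depends on the workload of the students. Instructors of a large course can read only some of the submissions, and each student can be asked to read only a limited number $k$. A course designer therefore needs to know what accuracy a given $k$ can buy.

Shah et al. [8] proposed a model in which each student is, unknown to the algorithm, either a perfect or a noisy grader. Grading skill may be correlated with the student's own grade, instructors grade part of the class, and all assignments may be adaptive. Their Theorem 1 bounds the expected fraction of errors away from zero. Its proof gives a bound of the form $e^{-O(k^2)}$, whereas the median rule they discuss has error $e^{-\Theta(k)}$.

The closest other results concern crowdsourcing. Karger, Oh and Shah [3] obtain an error that is exponentially small in the number of answers per task. They also show that, for a worst-case population of workers, adaptivity saves at most a constant factor in the budget. Khetan and Oh [4] show that adaptivity helps when tasks differ in difficulty, with budgets that are tight up to constants. For fixed assignments, Gao, Lu and Zhou [2] find the leading term of the error exponent. Ok et al. [6] prove that belief propagation is optimal on random regular assignments with enough workers per task. Massoulié and Xu [5] give an adaptive policy that is optimal to first order when the experts have known types and all are noisy. Awasthi et al. [1] use hidden perfect labelers to learn a classifier. These works do not close the gap between $k$ and $k^2$ in the model of [8].

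We show that the exponent is quadratic, and we determine it up to an additive constant. The reason for the quadratic growth is that a noisy grader gets all $k$ grades right with probability only $e^{-\Theta(k)}$. A grade from a student with a flawless record therefore carries $\Theta(k)$ units of log-likelihood. Each submission can receive $\Theta(k)$ such grades, and adaptivity lets us repair the rare submissions that receive too few.

Several of our tools are classical. The lower bound compares two grade vectors that differ in one place, in the spirit of the oracle arguments of [3, 6]. The algorithm makes a tentative decision, tries to confirm it, and falls back on a costly procedure if it cannot. This design is due to Yamamoto and Itoh [10] and also appears in [5]. Sampling until a likelihood ratio crosses a threshold is Wald's test [9]. Our contribution is to solve the resulting allocation problem, and to discover the hidden skills while losing only $O(1)$ of an exponent of order $k^2$.

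## SCALING ANALYSIS OF ADAPTIVE PEER-GRADING

We use the model of [8, Theorem 1]. There are $d$ students, each with one submission. Independently across students, the true grade $x_j$ is 'pass' or 'fail' with equal probability, and student $j$ is a perfect grader with probability $\rho_{x_j}$. Here
$$\rho_{\rm pass}=\rho,\qquad \rho_{\rm fail}=2(1-\gamma)-\rho,$$
so a student is imperfect with probability $\gamma$. An imperfect grader errs independently on each submission with probability $q\in(0,1/2)$. Instructors never err and may grade at most $\alpha d$ submissions, where $\alpha\in[0,1)$.

Each student grades at most $k$ distinct submissions, none of them her own. An algorithm knows the parameters, may randomize, and may choose each assignment after seeing all earlier grades. Let $\varepsilon(d,k)$ be the smallest achievable expected fraction of mis-graded students.

Name the two grades $h$ and $\ell$ so that $\rho_\ell\le\rho_h$. Unless stated otherwise, we assume $0<\rho_\ell\le\rho_h<1$. Logarithms are natural and $z^+=\max\{z,0\}$. Define
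$$L=\log\frac1{1-q},\qquad \lambda=\log\frac{1-q}{q},\qquad w_\sigma=kL+\lambda+\log\frac{\rho_\sigma}{1-\rho_\sigma},\qquad \delta=w_h-w_\ell .$$
A grade from a flawless student whose own grade is $\sigma$ carries log-likelihood about $w_\sigma$. A grade from a student known to be imperfect carries $\pm\lambda$.

The supplies per submission not graded by instructors are
$$a=\frac{(1-\gamma)k}{1-\alpha},\qquad a_h=\frac{\rho_hk}{2(1-\alpha)},\qquad B=\frac{\gamma(1-2q)\lambda k}{1-\alpha}.$$
There are $a$ grades from perfect students, of which $a_h$ have the larger weight, and $B$ units of evidence from imperfect students. Put $m=\lfloor a\rfloor$ and $f=a-m$, and set
$$\Phi(w,b)=\min\Big\{aw+b,\ mw+\frac{b}{1-f}\Big\},\qquad 
\Lambda_k=\min\big\{\Phi(w_\ell,B+\delta a_h),\ \Phi(w_h,B)\big\}.$$

**THEOREM 1.** *There are positive constants $c,C,k_0$, depending only on $q,\gamma,\rho,\alpha$, such that for all $k\ge k_0$ and $d\ge k^{12}$,*
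$$c\,e^{-\Lambda_k}\ \le\ \varepsilon(d,k)\ \le\ C\,e^{-\Lambda_k}.$$
*The lower bound holds for every $d>k$.*

Since $mw_\ell\le\Lambda_k\le aw_h+B$, we have
$$\Lambda_k=\kappa k^2+O(k),\qquad \kappa=\frac{1-\gamma}{1-\alpha}\log\frac1{1-q}.$$
The proof in [8] gives the coefficient $2\log(1/q)/(1-\alpha)$ in place of $\kappa$. For $q=\gamma=1/4$ and $\alpha=0$, that coefficient is about $2.77$, while $\kappa\approx0.216$.

The formula is simplest when grading skill is independent of the student's own grade. Then $w_h=w_\ell=w$, and
$$\Lambda_k=aw+B-f\Big(w-\frac{B}{1-f}\Big)^+ .$$
Here $aw+B$ is the average evidence per submission. The last term is a rounding loss. A fraction $1-f$ of the submissions gets one perfect grade fewer than the rest, and the imperfect graders may be unable to make up the difference. In the numerical example, the loss is about $0,\ 0,\ 0.0065k,\ 0.026k$ for $k\equiv0,1,2,3\pmod 4$, respectively.

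Theorem 1 is precise enough to identify the optimal workload. Let $k^*(d)$ be the least $k$ for which $d\,\varepsilon(d,k)\le1$.

**COROLLARY 1.** *As $d\to\infty$,*
$$k^*(d)=\sqrt{(\log d)/\kappa}+O(1).$$
*Moreover, there is a constant $C'$ such that, for large $k$, we have $k^*(d)=k$ whenever $\Lambda_{k-1}+C'\le\log d\le\Lambda_k-C'$. These intervals omit only a set of values of $\log d$ of density zero.*

## REACHING THE LIMIT VIA CONFIRMATION AND REGRADING

We give two algorithms. The first is sequential and attains the bound of Theorem 1. The second uses two rounds and attains its leading term.

### A sequential algorithm

Split the class into $\lfloor d/k^6\rfloor$ sections of nearly equal size. Consider one section, of size $D\in[k^6,2k^6]$. Instructors grade $\lfloor\alpha D\rfloor$ fixed submissions. Call the others *open* and number them $1,\dots,n$. Hold $\lceil D/k^2\rceil$ fixed students in reserve as graders, and call the other students *active*. The submissions of reserve students are treated like all others.

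**Quotas.** Set $N_i^*=m+1$ for $\lfloor fn\rfloor$ open submissions and $N_i^*=m$ for the rest. This is the planned number of perfect graders of submission $i$.

We also plan how many of them should have grade $h$. Let $\nu$ equal $m+1$ with probability $f$ and $m$ otherwise, and put
$$\beta(N)=(\Lambda_k-Nw_\ell)^+-(\Lambda_k-Nw_h)^+\in[0,\delta N].$$
If $\mathbb E\beta(\nu)=0$, set $H_i^*=0$. Otherwise set
$$H_i^*=\lfloor\tau\beta(N_i^*)/\delta\rfloor,\qquad \tau=\min\{1,\ \delta a_h/\mathbb E\beta(\nu)\}.$$

**Trials.** The algorithm assigns tentative grades $y_i$, which never change once set. Instructor grades serve as tentative grades from the outset. A *disagreement* is a peer-grade that differs from an existing tentative grade.

In a *trial*, an unused active student works in order through a list of $k$ open submissions that excludes her own. At her second disagreement she is stopped and *demoted*. If she finishes with no disagreement, she is *trusted*. If she finishes with exactly one, the section is *flagged*. Work on a flagged section stops at once.

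**Scores.** Let $N_i$ be the current number of trusted graders of $i$. Let $H_i$ count those who were trusted in Stage 2a below. Let $Y_i$ be the number of agreements with $y_i$ minus the number of disagreements, among all graders of $i$ who are not trusted. Define
$$S_i=\sum_{j\text{ a trusted grader of }i}w_{y_j},\qquad V_i=S_i+\lambda Y_i .$$
Put $s=\lceil\sqrt k\rceil$ and $r=\lfloor k/2\rfloor$, and let $C_0$ be a constant.

---
**Algorithm 1** Confirming tentative grades, section by section

- **Stage 1a.** Ask $s$ active students, none an author of submissions $1,\dots,k$, to grade these submissions. Set $y_1,\dots,y_k$ by majority. Flag the section if one of these students has exactly one disagreement.
- **Stage 1b.** While the open submissions with tentative grades are $1,\dots,t$ with $t<n$, put $t'=\min\{t+r,n\}$. Run trials on the list $(t'-k+1,\dots,t')$ until a student is trusted, and copy her grades to $y_{t+1},\dots,y_{t'}$. Flag the section if $s$ trials on one list fail.
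- **Stage 2a.** Give each unused active student $j$ with $y_j=h$, in turn, a trial on submissions with $H_i<H_i^*-4$.
- **Stage 2b.** Give each active student who is still unused, in turn, a trial on submissions with $N_i<N_i^*$. In both parts of Stage 2, build each list greedily so that no two of its submissions share a grader trusted in Stage 2. Skip the student if this fails.
- **Stage 3.** Let each demoted student, in turn, grade open submissions with $V_i<\Lambda_k-C_0$ that she has neither written nor graded. She stops when she has given $k$ grades in total or no such submission remains.
- **Stage 4.** Accept $y$ if $V_i\ge\Lambda_k-C_0$ for every open $i$. Otherwise flag the section.
- **Regrading.** Pool the reserves of all sections, and regrade the flagged sections by majority vote as in Lemma 2 of the appendix.
---

**THEOREM 2.** *For a sufficiently large constant $C_0$, all large $k$ and all $d\ge k^{12}$, Algorithm 1 mis-grades an expected fraction $O(e^{-\Lambda_k})$ of the students.*

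The grades used to test a student also count as evidence about the submissions. This matters because discarding one grade per perfect student would cost $\Theta(k)$ in the exponent. Waiting for a second disagreement ensures that changing a single tentative grade cannot make a demoted student flawless.

### Two rounds

In a *round*, a batch of assignments is fixed before any of its grades are seen. One round cannot give a quadratic exponent, but two rounds give the optimal coefficient. Part (a) below adapts the oracle bound of [3] and is included for comparison.

**THEOREM 3.** *(a) Every one-round algorithm mis-grades an expected fraction at least*
$$\tfrac12(1-\alpha)(1-\rho_h+\rho_\ell)\,(2\gamma q)^{k/(1-\alpha)}.$$

*(b) For large $k$ and $d\ge k^{12}$, some two-round algorithm mis-grades an expected fraction at most*
$$\exp\big(-\kappa k^2+O(k^{3/2}\sqrt{\log k})\big).$$
*This part requires only $\gamma<1$, and allows $\rho_\ell=0$ or $\rho_h=1$.*

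## THE BOUNDARY OF THE PARAMETER RANGE

Theorem 1 excludes three boundary cases. If $\rho_h=0$, all students have the same known error rate, which is the classical setting of [9, 5]. The other two cases are covered next.

**THEOREM 4.** *(a) If $0=\rho_\ell<\rho_h<1$, then $\varepsilon(d,k)=\exp(-(1+o(1))\kappa k^2)$ as $k\to\infty$, uniformly in $d\ge k^{12}$.*

*(b) If $\rho_h=1$, then $d\,\varepsilon(d,3)\to0$ as $d\to\infty$.*

Part (b) uses a chain of trust, an idea familiar from fault diagnosis [7].

**REMARK 1.** *The statement of [8, Theorem 1] permits $\rho=1-2\gamma$, that is, $\rho_{\rm fail}=1$. A denominator in its proof vanishes at this value, and Theorem 4(b) shows that the value must be excluded.*

## CONCLUSIONS

We determined the optimal error of adaptive peer-grading up to a constant factor, throughout the interior of the parameter range of [8] and with or without instructors. Adaptivity changes the exponent from linear to quadratic in the workload, and one round of regrading gives almost all of this gain.

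The results are asymptotic, and we have not optimized $k_0$ or the condition $d\ge k^{12}$. The quadratic exponent relies on the model's assumption that some students never err. The value of the constant factor remains open, as does the best second-order term for two rounds.

## APPENDIX: PROOFS

Except in Theorems 3(a) and 4(b), we take $k$ to be large. Implied constants depend only on $q,\gamma,\rho,\alpha$, and we write $\Lambda=\Lambda_k$. We begin with three tools.

**The likelihood.** Fix a deterministic algorithm and a transcript $T$ of its assignments and the grades received. For a grade vector $x$ consistent with the instructor grades in $T$, summing over the hidden skills gives
$$\mathbb P(x,T)=2^{-d}\prod_jF_{x_j}(k_j,e_j),\qquad F_\sigma(t,e)=\rho_\sigma\mathbf 1\{e=0\}+(1-\rho_\sigma)q^e(1-q)^{t-e}.$$
Here student $j$ gave $k_j$ grades, of which $e_j$ differ from $x$. Adaptivity contributes no further factor, since each assignment is determined by the earlier grades.

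For a submission $i$ not graded by instructors, let $x^{(i)}$ be $x$ with entry $i$ reversed, and put
$$Z_i(x,T)=\log\frac{\mathbb P(x,T)}{\mathbb P(x^{(i)},T)}.$$
This is a sum of one term for the author of $i$ and one term for each grader $j$ of $i$. The author's term has absolute value at most a constant $C_1$, because $0<\rho_\ell\le\rho_h<1$. The term of grader $j$ is as follows.

- **(L1)** If $e_j=0$, it is $\lambda+\log\big(1+e^{k_jL}\rho_{x_j}/(1-\rho_{x_j})\big)\ge\lambda$. For $k_j=k$ it lies in $[w_{x_j},w_{x_j}+\eta]$, where $\eta=O(e^{-kL})$.
- **(L2)** If $e_j\ge1$ and her grade agrees with $x_i$, it is $\lambda$.
- **(L3)** If her grade differs from $x_i$, it is at most $-\lambda$, with equality when $e_j\ge2$.

**LEMMA 1.** *Let $w,b>0$. Let $N$ be an integer-valued random variable with $\mathbb EN\le a$, and let $R\ge0$ satisfy $\mathbb ER\le b$. Then*
$$\mathbb E e^{-wN-R}\ge\min\{e^{-1},b/w\}\,e^{-\Phi(w,b)}.$$
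*Also, $\Phi(w,b+t)\le\Phi(w,b)+t\max\{1,w/b\}$ for $t\ge0$, and*
$$\Phi(w,b)=\max\{z:\ \mathbb E(z-\nu w)^+\le b\}.\tag{1}$$

*Proof.* Put $u=b/(1-f)$, so that $\Phi(w,b)=aw+b-f(w-u)^+$. If $u\ge w-1$, Jensen's inequality gives the lower bound $e^{-aw-b}\ge e^{-\Phi(w,b)-1}$.

If $u<w-1$, then $\Phi(w,b)=mw+u$, and we claim that
$$e^{w(m-N)+u-R}\ge(1+u)(m+1-N)-R.$$
For $N\ge m+1$ the right side is at most zero. For $N\le m$, use $e^z\ge1+z$ and $w\ge1+u$. The right side has mean at least $(1+u)(1-f)-b=1-f\ge b/w$. This proves the first assertion.

The function $\Phi(w,\cdot)$ has slope $1$, except at points $b'<(1-f)w$, where its slope is $1/(1-f)<w/b'$. This proves the second. Finally, (1) follows from
$$\mathbb E(z-\nu w)^+=\max\{0,\ (1-f)(z-mw),\ z-aw\}.\qquad\square$$

**LEMMA 2.** *Let $d\ge k^{12}$. Consider $G\ge k^6$ groups of submissions, each of size at most $2d/G$. Suppose that a group is flagged only if an associated event of probability at most $k^{-5}$ occurs, and that these events are independent. If at least $d/k^2$ students are unused, the flagged groups can be regraded in one round so that they contribute at most $2e^{-2\kappa k^2}$ to the expected fraction of errors.*

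*Proof.* By the Chernoff bound, at least $G/k^4$ groups are flagged with probability at most $(e/k)^{G/k^4}\le e^{-2\kappa k^2}$. In that event, output arbitrary grades for them.

Otherwise, at most $2d/k^4$ submissions are flagged. Divide them into at most $\lceil2d/k^5\rceil$ batches of size at most $k$. Put $t=\lceil4\kappa k^2/(1-2q)^2\rceil$, and give each batch to $t+1$ unused students, each of whom omits her own submission. This takes $O(d/k^3)\le d/k^2$ students.

Given the skills and the past, the new grades are independent, and each is wrong with probability at most $q$. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-t(1-2q)^2/2}\le e^{-2\kappa k^2}$. $\square$

### PROOF OF THEOREM 1

The upper bound is Theorem 2. For the lower bound, we bound the average evidence available to any algorithm and apply Lemma 1.

By conditioning on its random choices, we may assume the algorithm is deterministic. Since $d>k$, we may also assume that each student gives exactly $k$ grades, by requesting extra grades at the end and ignoring them.

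Let $\hat x$ be the output, and let $\mathcal O$ be the random set of submissions not graded by instructors. Evaluate $Z_i$ at the true grades. Pairing $x$ with $x^{(i)}$ gives
$$\mathbb P(i\in\mathcal O,\ \hat x_i\ne x_i)=\mathbb E\big[e^{-Z_i};\ i\in\mathcal O,\ \hat x_i=x_i\big].$$
Hence $2\mathbb P(\hat x_i\ne x_i)\ge\mathbb E[\min\{1,e^{-Z_i}\};\,i\in\mathcal O]$. Choose $I$ uniformly from $\mathcal O$. Since $|\mathcal O|\ge(1-\alpha)d$, the expected fraction of errors is at least
$$\frac{1-\alpha}{2}\,\mathbb E\min\{1,e^{-Z_I}\}.\tag{2}$$

Define the following counts for each submission $i$.

- $\tilde N_i$ is its number of perfect graders, and $\tilde H_i$ counts those with true grade $h$.
- $Q_i$ is its number of imperfect graders whose $k$ grades are all correct.
- $\tilde Y_i$ is the number of correct grades minus the number of wrong grades that it receives from imperfect students.

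By (L1)–(L3),
$$Z_i\le w_\ell\tilde N_i+\delta\tilde H_i+R_i\le w_h\tilde N_i+R_i,\tag{3}$$
where $R_i=\lambda\tilde Y_i^++(w_h+\eta)Q_i+\eta\tilde N_i+C_1\ge0$.

For nonnegative variables $X_i$ we have $\mathbb EX_I\le\mathbb E\sum_iX_i/((1-\alpha)d)$. Thus $\mathbb E\tilde N_I\le a$ and $\mathbb E\tilde H_I\le a_h$. An imperfect student's $k$ error indicators are independent Bernoulli($q$) variables under any assignment rule. Therefore
$$\mathbb E\sum_iQ_i=dk\gamma e^{-kL},\qquad \mathbb E\sum_i\tilde Y_i=dk\gamma(1-2q).$$
Since $(1-q)e^{-\lambda}+qe^{\lambda}=1$, the running value of $e^{-\lambda\tilde Y_i}$ is a martingale. It follows that $\lambda\,\mathbb E(-\tilde Y_i)^+\le\mathbb Ee^{-\lambda\tilde Y_i}=1$. Together these facts give $\mathbb ER_I\le B+O(1)$.

Both upper bounds in (3) are nonnegative, so either may be substituted into (2). Apply Lemma 1 with $N=\tilde N_I$, first with $(w,R)=(w_\ell,\delta\tilde H_I+R_I)$ and then with $(w,R)=(w_h,R_I)$. The quantities $w_\ell,w_h,B$ are all $\Theta(k)$. Hence the prefactor in the lemma is $\Omega(1)$, and the $O(1)$ excess in $\mathbb ER_I$ changes $\Phi$ by $O(1)$. So (2) is both $\Omega(e^{-\Phi(w_\ell,B+\delta a_h)})$ and $\Omega(e^{-\Phi(w_h,B)})$. $\square$

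### PROOF OF COROLLARY 1

When $k$ increases by one, both weights increase by $L$, the quantities $B$ and $a_h$ increase, and $\nu$ increases stochastically. Since $\nu\ge m$, identity (1) gives $\Lambda_{k+1}-\Lambda_k\ge mL=\Omega(k)$.

Suppose that $\Lambda_{k-1}+C'\le\log d\le\Lambda_k-C'$. Then $d\ge k^{12}$, and for large $C'$ Theorem 1 gives
$$d\,\varepsilon(d,k)\le1<d\,\varepsilon(d,k-1).$$
As $\varepsilon$ is nonincreasing in $k$, we get $k^*(d)=k$. The omitted intervals have length $2C'$ and are $\Omega(k)$ apart, so they have density zero.

The same argument shows that $|k^*(d)-k|\le1$ whenever $\Lambda_{k-1}\le\log d\le\Lambda_k$. Now use $\Lambda_k=\kappa k^2+O(k)$. $\square$

### PROOF OF THEOREM 2

We show that a section is rarely flagged, and then bound the errors in accepted sections. All choices left open in Algorithm 1 are made by fixed rules.

**Step 1: the quotas.** Put $g_i=(\Lambda-w_\ell N_i^*-\delta H_i^*)^+$. We claim that, for some constant $C_2$,
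$$an-1\le\sum_iN_i^*\le an,\qquad \sum_iH_i^*\le a_hn+O(k),\qquad g_i\le C_2k,\qquad \sum_ig_i\le nB+O(D).\tag{4}$$
The first two statements follow from the definitions. The third follows from $\Lambda\le aw_\ell+B+\delta a_h$.

For the fourth, put $\Psi(w)=\mathbb E(\Lambda-\nu w)^+$. By (1), we have $\Psi(w_\ell)\le B+\delta a_h$ and $\Psi(w_h)\le B$. Also $\mathbb E\beta(\nu)=\Psi(w_\ell)-\Psi(w_h)$. Before rounding, the average of the $g_i$ is therefore
$$\Psi(w_\ell)-\min\{\mathbb E\beta(\nu),\delta a_h\}=\max\{\Psi(w_h),\ \Psi(w_\ell)-\delta a_h\}\le B.$$
Rounding adds at most $\delta n+O(k)$ to the sum. This proves (4).

**Step 2: facts that always hold.** Stage 1 uses at most $s(1+\lceil n/r\rceil)=o(D)$ students, so it never runs out of them. Since $k\le2r+1$, a submission belongs to at most four lists in Stage 1b. It thus receives at most $5s$ grades in Stage 1, of which at most four come from trusted students.

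Since $H_i^*\le N_i^*$ and $m\ge4$, the rules of Stage 2 maintain $H_i\le H_i^*$ and $N_i\le N_i^*\le m+1$. Each greedy choice then excludes at most $(m+1)k$ submissions. Consequently, a student can be skipped only when at most $(m+1)k^2$ submissions satisfy the relevant quota condition.

**Step 3: a likely event.** Give each grade by an imperfect student the *sign* $+1$ if it is correct and $-1$ otherwise. Given the true grades, the skills and the past, each new sign is $-1$ with probability $q$. So the signs form an i.i.d. sequence in time order, as do the signs of any one student and those of any one submission. We extend finite sequences by independent signs.

Consider the following events.

- **(E1)** The number $P$ of active perfect students satisfies $1-2k^{-2}\le P/((1-\gamma)D)\le1-k^{-2}/2$. At least $(1-2k^{-2})\rho_hD/2$ of them have true grade $h$.
- **(E2)** The first $r$ signs of each imperfect student include at least two negative signs.
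- **(E3)** The majorities in Stage 1a are correct.
- **(E4)** No list in Stage 1b is tried by $s$ imperfect students.
- **(E5)** For each $u\le kD$, the sum of the first $u$ signs in the section is within $D$ of $(1-2q)u$.
- **(E6)** For each submission and each $u\ge k^3$, its first $u$ signs have sum at least $(1-2q)u/2$.

Given the true grades, the past and the skills of the students used so far, an unused student is perfect with probability at least $\rho_\ell$. So (E4) fails with probability at most $D(1-\rho_\ell)^s$. For the other events, use Hoeffding's inequality and a union bound. As $k^6\le D\le2k^6$, the total failure probability is at most $k^{O(1)}e^{-\Omega(\sqrt k)}\le k^{-5}$.

Steps 4 and 5 assume (E1)–(E6). Their implied constants do not depend on $C_0$.

**Step 4: the quotas are nearly met.** Every trial list starts with at least $r$ submissions that already have tentative grades. By (E2), (E3) and induction, all tentative grades are correct, every perfect student who has a trial is trusted, and every imperfect one is demoted. No student in Stage 1a has exactly one disagreement. Together with (E4), this rules out a flag in Stages 1 and 2.

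By (E1), at all times
$$\sum_iN_i\le kP\le an-\frac{(1-\gamma)D}{2k}.$$
By (4), the number of submissions with $N_i<N_i^*$ is therefore always $\Omega(D/k^2)=\Omega(k^4)$. This exceeds $(m+1)k^2$, so nobody is skipped in Stage 2b. Thus every active student outside Stage 1a has a trial. In particular $\sum_iN_i\ge k(P-s)$, which gives
$$\sum_i(N_i^*-N_i)=O(D/k).\tag{5}$$

If somebody is skipped in Stage 2a, then $\sum_i(H_i^*-H_i)\le4n+(m+1)^2k^2$. If nobody is skipped, then all but at most $s+\lceil n/r\rceil$ of the active perfect students with grade $h$ are trusted in Stage 2a. By (E1), this gives $\sum_iH_i\ge a_hn-O(D)$. In either case,
$$\sum_i(H_i^*-H_i)=O(D).\tag{6}$$

We have $S_i\ge w_\ell N_i+\delta H_i$. For $k\ge C_0/C_2$ we also have $(g_i-C_0)^+\le g_i\,(1-C_0/(C_2k))$. Combining these with (4)–(6) yields
$$\sum_i(\Lambda-C_0-S_i)^+\le nB-\frac{C_0\,nB}{C_2k}+O(D).\tag{7}$$

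**Step 5: Stage 3 succeeds.** Let $u_0$ be the number of signs produced before Stage 3. At most $2D+sk\le3D$ of them are negative. By (E5), $u_0-6D\le(1-2q)u_0+D$, so $u_0=O(D)$. Hence $\sum_iY_i^+\le u_0+sk=O(D)$ at the start of Stage 3.

A submission that is graded in Stage 3 ends with $\lambda Y_i<\Lambda-C_0-S_i+\lambda$. By (7), the final values therefore satisfy
$$\lambda\sum_iY_i\le nB-\frac{C_0\,nB}{C_2k}+O(D).\tag{8}$$

Suppose that some submission $i$ ends below the target $\Lambda-C_0$. It was then below the target throughout Stage 3, because a submission that reaches the target gets no further grades. By (E6) and $\Lambda=O(k^2)$, fewer than $k^3$ imperfect students graded it.

Every demoted student who gave fewer than $k$ grades has either graded $i$ or written it. By (E1) and Step 4, there are $\gamma D-O(D/k^2)$ demoted students. The total number of signs is thus at least
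$$k\big(\gamma D-O(D/k^2)-k^3\big)=k\gamma D-O(D).$$
By (E5), $\lambda\sum_iY_i\ge\lambda(1-2q)k\gamma D-O(D)=nB-O(D)$. Since $nB/k=\Theta(D)$, this contradicts (8) once $C_0$ is a large enough constant.

Fix such a $C_0$. We have shown that a section is flagged with probability at most $k^{-5}$. The remaining steps do not assume (E1)–(E6).

**Step 6: acceptance with one error.** Apply the likelihood formula to the section alone, and let $T$ be an accepted transcript with tentative grades $y=y(T)$. Relative to $y$, no student has exactly one disagreement, and each trusted student has $k$ agreements. By (L1)–(L3),
$$Z_i(y,T)\ge V_i-C_1\ge\Lambda-C_0-C_1$$
for every open $i$. Hence
$$\mathbb P(\text{accept},\ x=y^{(i)})=\sum_{T\text{ accepted}}e^{-Z_i(y(T),T)}\,\mathbb P(y(T),T)\le e^{-\Lambda+C_0+C_1}.\tag{9}$$

**Step 7: acceptance with several errors.** Condition on the true grades, the skills and a completed Stage 1. This fixes $y$. Suppose that $y$ is wrong at two submissions $i$ and $i'$.

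Let $J$ be the set of students trusted in Stage 2 who graded $i$ or $i'$. All of them are imperfect, since they agreed with a wrong grade. We have $|J|\le2(m+1)$, and by the rule for lists at most one of them graded both submissions.

Let $M$ be the number of agreements minus disagreements among the grades given to $i$ and $i'$, after Stage 1, by students outside $J$. By Step 2, Stage 1 contributes $O(k)$ to each score. Acceptance therefore implies
$$2(\Lambda-C_0)\le w_h(|J|+1)+\lambda M+O(k)\le kL|J|+\lambda M+O(k).\tag{10}$$

Fix a set $J_0$ of at most $2(m+1)$ imperfect students. Form a product with one factor for each grade given after Stage 1, as follows.

- A grade by a member of $J_0$ has factor $1/(1-q)$ if it agrees with $y$, and $0$ otherwise.
- Any other grade of $i$ or $i'$ has factor $e^\lambda$ if it agrees with $y$, and $e^{-\lambda}$ otherwise.
- Every remaining grade has factor $1$.

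In the first case, agreement has conditional probability at most $1-q$. In the second, it has conditional probability at most $q$. Every factor thus has conditional mean at most one, and the product has mean at most one.

If the section is accepted with $J=J_0$, the product equals $e^{kL|J|+\lambda M}$, which is at least $e^{2\Lambda-O(k)}$ by (10). There are at most $(D+1)^{2m+2}=e^{O(k\log k)}$ choices of $J_0$. Markov's inequality and a union bound give
$$\mathbb P(\text{accept with at least two errors})\le e^{-2\Lambda+O(k\log k)}=o(e^{-\Lambda}).\tag{11}$$

**Step 8: the whole class.** By (9) and (11), each section contributes $O(De^{-\Lambda})$ accepted errors in expectation. Sections are independent, and each is flagged with probability at most $k^{-5}$. By Lemma 2, regrading adds at most $2e^{-2\kappa k^2}=o(e^{-\Lambda})$ to the expected fraction of errors. $\square$

### PROOF OF THEOREM 3

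**(a)** Condition on the assignment. We may regard an imperfect grader as tossing a fair coin with probability $2q$ and reporting the truth otherwise. Let $i$ be a submission with $u_i$ peer-graders and no instructor grade. With probability $(2\gamma q)^{u_i}$, all of its grades are coin tosses. This event is independent of the grade and skill of student $i$.

On this event, the transcript is independent of $x_i$ given the skill of student $i$. Even with that skill revealed, the error probability is at least $(\rho_\ell+1-\rho_h)/2$. There are at least $(1-\alpha)d$ such submissions, and their average $u_i$ is at most $k/(1-\alpha)$. Jensen's inequality completes the proof.

**(b)** Instructors grade $\lfloor\alpha d\rfloor$ submissions. Cover the other $n$ submissions by $G=\lceil n/k\rceil$ batches of exactly $k$, allowing the last two to overlap. Form $G$ disjoint teams of $K=\lfloor k/(1-\alpha)\rfloor-1$ students. This leaves at least $(1-\alpha)d/k-O(k)\ge d/k^2$ students unused.

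Say that a team *conflicts* with a batch if the batch contains a member's submission. Each team and each batch has $O(k)<G/2$ conflicts. By Hall's theorem, teams can be matched to batches without conflicts.

In the first round, each team member grades her whole batch. Put
$$t=\big\lceil(1-\gamma)K-\sqrt{3K\log k}\,\big\rceil.$$
If some vector of $k$ grades is returned by at least $t$ members, accept one such vector. Otherwise flag the batch.

A flag requires the team to have fewer than $t$ perfect members. By Hoeffding's inequality this has probability at most $k^{-6}$, independently across teams. The second round is the regrading of Lemma 2.

Given the true grades and the skills, members answer independently, and each returns a specified wrong vector with probability at most $(1-q)^k$. A union bound over vectors and sets of members shows that a wrong vector is accepted with probability at most
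$$2^{k+K}e^{-tkL}=\exp\big(-\kappa k^2+O(k^{3/2}\sqrt{\log k})\big).\qquad\square$$

### PROOF OF THEOREM 4

**(a)** The upper bound is Theorem 3(b). For the lower bound, all factors $F_\sigma$ are still positive, so (2) holds. The author's term in $Z_i$ is now at most $kL-\log(1-\rho_h)$, and a grader with no errors contributes at most $w_h+1$. Thus
$$Z_i\le(w_h+1)(\tilde N_i+Q_i)+\lambda\tilde Y_i^++kL-\log(1-\rho_h).$$
The right side is nonnegative. By the moment bounds in the proof of Theorem 1, its mean at $i=I$ is at most $\kappa k^2+O(k)$. Apply Jensen's inequality in (2).

**(b)** Let $t_0=\lceil\sqrt d\rceil$. Grade each of the first $t_0$ submissions by the majority of $\lceil d^{1/4}\rceil$ students. Use distinct students from the end of the class list, and call these $O(d^{3/4})$ students *helpers*.

Then, for $t=t_0,\dots,d-1$, give submission $t+1$ to a non-helper among the first $t$ students who has been assigned grade $h$ and has given fewer than three grades. Adopt her grade. If there is no such student, guess.

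By Hoeffding's inequality, the following both hold with probability $1-e^{-\Omega(d^{1/4})}$.

- All the initial majorities are correct.
- For every $t\ge t_0$, at least $t/3$ of the first $t$ students are non-helpers with true grade $h$.

Suppose both hold and the first $t$ assigned grades are correct. The non-helpers with grade $h$ among the first $t$ students can give at least $t$ grades in total, and they have given only $t-t_0$. So one of them is available, and she is perfect because $\rho_h=1$. By induction every grade is correct. Hence $d\,\varepsilon(d,3)\le d\,e^{-\Omega(d^{1/4})}\to0$. $\square$
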